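\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par\medskip}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{Distributed Nash Equilibrium Seeking at a Prescribed Exponential Rate for Strongly Monotone Games with Unknown and Coupled Control Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed Nash equilibrium seeking when a player knows neither the direction in which its input acts nor the players on which it acts. The players jointly form a time-invariant strict-feedback system of arbitrary order. Its drifts and input matrices are unknown locally Lipschitz functions of the state, and the matrices are only required to have full row rank. The game is strongly monotone with Lipschitz gradients. The communication digraph may switch arbitrarily, provided that it stays strongly connected with edge weights bounded above and away from zero. We construct a finite-dimensional strategy, initialized locally, in which each player uses exact measurements of its own state and messages from its neighbors. No constant of the game, the graph or the dynamics is needed. From every initial state, the actions converge to the Nash equilibrium at any prescribed exponential rate, within an envelope that is independent of the dynamics. The other states and the inputs converge at the same rate, while the adaptive gains and probing frequencies stay bounded. We also show that the rank condition is necessary for square input matrices, and that joint connectivity does not suffice for this class of systems.
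\end{abstract}

\section{Introduction}

Networked games describe problems such as sensor deployment, demand response and congestion control, in which each decision maker has its own cost and hears from only a few others. A standard way to reach the Nash equilibrium is gradient play on consensus estimates of the actions \cite{YeHu17}. Adaptive gains remove the need for global constants on undirected graphs \cite{YeHu21} and on fixed digraphs \cite{YeDingXu}, and prescribed-time schemes exist for players with known dynamics \cite{FengHu}. Uncertain high-order players were treated in \cite{TangYi}, and in \cite{Huang24} with disturbances and jointly connected networks. The recent work \cite{NoComm} covers multivariable players by inverting each player's known input matrix.

Control directions are not always available, as in the case of a robot guided by an uncalibrated camera. Ye, Xu and Yin \cite{Source} brought this difficulty into Nash equilibrium seeking. They combined an optimization module with a regulator based on a Nussbaum function \cite{Nussbaum}, and obtained asymptotic convergence for first- and second-order players with linearly parameterized uncertainties on a fixed graph. Nussbaum functions have since been combined with neural approximation for high-order nonaffine players \cite{Filtered}. In this approach an unknown direction is the sign of a coefficient in a player's own dynamics. When players share a payload, a power line or a hydraulic circuit, however, each input moves several players. The unknown direction is then a matrix that couples the players and may rotate with the state. The strategy of \cite{Source} can fail even when this matrix is constant (Section \ref{sec:ex}).

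Unknown input matrices have mainly been studied for a single controller that sees the whole error. Constant invertible matrices can be handled by searching through an unmixing set \cite{Martensson}. Funnel control uses a high-gain property, which for linear systems is sign-definiteness \cite{BIR}. Asymptotic tracking is obtained in \cite{Zhou} when $SB+B^TS$ is sign-definite for some positive definite $S$, and tracking with prescribed accuracy is obtained in \cite{Aforozi} for a class of pure-feedback systems. Dither-based designs need no sign information. They give semiglobal practical results \cite{SK13,SK14,WangTanPu}, and global ones for particular classes of plants \cite{Abdelgalil,Weber}. We know of no earlier method that gives exact Nash equilibrium seeking when unknown state-dependent matrices couple the players and no player sees the whole error.

The contributions of this paper are the following.
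\begin{enumerate}
\item For strongly monotone games with Lipschitz gradients, the convergence results of \cite{Source} are extended to coupled, time-invariant strict-feedback systems of any order. Unknown signs become unknown state-dependent matrices of full row rank, and known regressors are no longer needed. The fixed graph becomes an arbitrarily switching strongly connected digraph with uniformly bounded positive edge weights.
\item Asymptotic convergence is strengthened to convergence of all plant states and inputs at any prescribed exponential rate, with no gain condition. The bound on the action error is the same for all admissible dynamics. The price is a common clock, a local initialization and longer messages.
\item The rank condition is shown to be necessary for square input matrices. It is also shown that strong connectivity cannot be replaced by joint strong connectivity in this class.
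\end{enumerate}

Section \ref{sec:pre} collects preliminaries and Section \ref{sec:prob} states the problem. The strategy and its analysis are in Section \ref{sec:main}. Section \ref{sec:dis} examines the assumptions, Section \ref{sec:ex} gives an example, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Norms are Euclidean or induced, and $\col$ stacks vectors. Solutions are understood in the sense of Carath\'eodory, and relations involving derivatives hold almost everywhere. The letter $K$ denotes a positive constant that may change from line to line. It may depend on the problem data and the initial state, but never on time.

The players form the set $\mathcal N=\{1,\dots,N\}$, $N\ge2$. Their communication digraph $\mathcal G(t)$ has weights $a_{ih}(t)\ge0$, where $a_{ih}(t)>0$ means that $i$ receives from $h$. It is strongly connected if and only if, for each nonempty proper subset $S\subset\mathcal N$, there are $i\in S$ and $h\notin S$ with $a_{ih}(t)>0$.

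The following elementary fact takes the place of the Nussbaum property.

\begin{Lemma}\label{lem:trig}
Let $\omega_1,\dots,\omega_p$ be distinct positive integers and let $g,\chi\in\R^p$. Then the function $Q(\theta)=\sum_{\ell=1}^p g_\ell\cos(\omega_\ell(\theta+\chi_\ell))$ satisfies $\min_\theta Q(\theta)\le-\|g\|/(2\sqrt p)$.
\end{Lemma}
\begin{Proof}
Assume $g\ne0$. Over $[0,2\pi]$, $Q$ has mean zero and mean square $\|g\|^2/2$. Put $Q_+=\sqrt p\,\|g\|\ge\max Q$ and $Q_-=\min Q$. Averaging $(Q_+-Q)(Q-Q_-)\ge0$ gives $-Q_+Q_-\ge\|g\|^2/2$.
\end{Proof}

\section{Problem Formulation}\label{sec:prob}

Player $i$ measures its own states $x_{ik}\in\R^{n_{ik}}$, $k=1,\dots,r$, and chooses an input $u_i=x_{i,r+1}\in\R^{n_{i,r+1}}$. Its action is $x_i=x_{i1}$. We allow $n_{ik}=0$ for $k\ge2$, so a player may have no actuator. Write
\[
\x_k=\col(x_{1k},\dots,x_{Nk}),\qquad X_k=\col(\x_1,\dots,\x_k),\qquad \x=\x_1,\qquad \mathbf u=\x_{r+1}.
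\]
The joint dynamics are
\begin{equation}\label{plant}
\dot\x_k=F_k(X_k)+B_k(X_k)\,\x_{k+1},\qquad k=1,\dots,r,
\end{equation}
where no player knows $F_k$ or $B_k$. Player $i$ has a cost $f_i(\x)$ and can evaluate its gradient $\nabla_if_i$ with respect to $x_i$. Let $\mathcal P=\col(\nabla_1f_1,\dots,\nabla_Nf_N)$.

\begin{Definition}
A profile $\x^*$ is a Nash equilibrium if, for each $i\in\mathcal N$, $x_i^*$ minimizes $f_i$ over $x_i$ when the other actions are held at their values in $\x^*$.
\end{Definition}

Given $\gamma>0$, the goal is a distributed strategy under which $\x(t)-\x^*=O(e^{-\gamma t})$ and the other states and the inputs converge. We make four assumptions.

\begin{Assumption}\label{A1}
Each $f_i$ is continuously differentiable and $\nabla_if_i$ is globally Lipschitz.
\end{Assumption}
\begin{Assumption}\label{A2}
There is $m>0$ such that $(\x-\z)^T(\mathcal P(\x)-\mathcal P(\z))\ge m\|\x-\z\|^2$ for all $\x,\z$.
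\end{Assumption}
\begin{Assumption}\label{A3}
The weights $a_{ih}(\cdot)$ are measurable with values in $\{0\}\cup[\underline a,\overline a]$, where $0<\underline a\le\overline a$. The digraph $\mathcal G(t)$ is strongly connected for almost every $t$.
\end{Assumption}
\begin{Assumption}\label{A4}
Each $F_k$ and $B_k$ is locally Lipschitz, and $B_k(X_k)$ has full row rank for every $X_k$.
\end{Assumption}

By Assumptions \ref{A1}--\ref{A2}, $\mathcal P$ has a unique zero $\x^*$, which is the unique Nash equilibrium. The constants in the assumptions are unknown to the players.

\begin{Remark}\label{rem:source}
The models in \cite{Source} are $\dot x_i=b_iu_i+\phi_i(x_i)\theta_i$ and
\[
\dot x_i=b_{i1}v_i+\phi_{i1}(x_i)\theta_{i1},\qquad \dot v_i=b_{i2}u_i+\phi_{i2}(x_i,v_i)\theta_{i2},
\]
together with a special case of the latter. There the regressors are known and smooth, and the $b$'s are nonzero constants. These are instances of \eqref{plant} with $r\le2$ and constant diagonal $B_k$. Players of different orders are brought to a common order by adding integrators at their inputs. Assumption \ref{A4} restricts neither the growth of $F_k$ nor the diagonal blocks of $B_k$, which may vanish.
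\end{Remark}

\section{Main Results}\label{sec:main}

\subsection{Method development}

The players agree on arbitrary numbers $\gamma,\varepsilon>0$ and set
\[
\psi(t)=\varepsilon e^{-\gamma t},\qquad \varphi(v)=v+v^5 .
\]
All information is spread by one type of estimator. Let player $j$ own a scalar signal $s$, and let $\rho$ be either $\psi$ or the constant $1$. The \emph{estimates of $s$ at scale $\rho$} are
\begin{equation}\label{est}
w_j=s,\qquad \dot w_i=\rho\sum_{h=1}^N a_{ih}(t)\,\varphi\Big(\frac{w_h-w_i}{\rho}\Big),\quad i\ne j.
\end{equation}
Vectors are estimated entry by entry.

For each $k=0,\dots,r$, player $j$ forms a scalar $s_{jk}\ge0$, defined below. Let $w_{ijk}$ be player $i$'s estimate of $s_{jk}$ at scale $1$. The adaptive gains of player $i$ are
\begin{equation}\label{kappa}
\kappa_{ik}=\Big(\max\Big\{1,\ \sum_{j=1}^N w_{ijk}\Big\}\Big)^{1/2},\qquad k=0,\dots,r.
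\end{equation}

\textbf{Step 1 (optimization module).} Let $z_{ij}$ be player $i$'s estimate of the reference $y_j$ at scale $\psi$, and let $\z_i=\col(z_{i1},\dots,z_{iN})$. Set
\begin{equation}\label{opt}
\dot y_i=-\kappa_{i0}\nabla_if_i(\z_i),\qquad s_{i0}=\|\nabla_if_i(\z_i)\|^2/\psi^2 .
\end{equation}

\textbf{Step 2 (regulation module).} Put $\alpha_{i1}=y_i$ and $\omega_{i\ell}=i+N(\ell-1)$, so that the $\omega_{i\ell}$ are distinct positive integers. For $k=1,\dots,r$, set
\begin{equation}\label{reg}
\begin{aligned}
\xi_{ik}&=(x_{ik}-\alpha_{ik})/\psi, & s_{ik}&=(1-\|\xi_{ik}\|^2)^{-4},\\
\nu_{ik}&=\kappa_{ik}\,\col\big(\cos(\omega_{i\ell}(\kappa_{ik}+\vartheta_{ik}))\big)_{\ell=1}^{n_{i,k+1}},\quad & \dot\vartheta_{ik}&=\kappa_{ik}^2,\\
\alpha_{i,k+1}&=\hat v_{ik}+\psi\nu_{ik}, & \dot{\hat v}_{ik}&=2\gamma\psi\nu_{ik}.
\end{aligned}
\end{equation}

\textbf{Step 3 (input and initialization).} Set
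\begin{equation}\label{init}
u_i=\alpha_{i,r+1},\qquad y_i(0)=x_i(0),\qquad \hat v_{ik}(0)=x_{i,k+1}(0)-\varepsilon\nu_{ik}(0)\quad(k<r).
\end{equation}
The other controller states start from arbitrary values.

Player $i$ evaluates $\xi_{ik},s_{ik},\kappa_{ik},\nu_{ik},\alpha_{i,k+1}$ in this order for $k=1,\dots,r$, so there is no algebraic loop. The initialization uses only local data and gives $\xi_{ik}(0)=0$. A message from player $i$ consists of $\z_i$ and the $(r+1)N$ scalars $w_{ijk}$. The phases $\vartheta_{ik}$ matter only modulo $2\pi$.

\begin{Remark}
Several ingredients come from earlier work. The division into two modules follows \cite{Source}, and \eqref{opt} modifies the scheme of \cite{YeHu17}. Superlinear coupling is used in fixed-time consensus \cite{Parsegov}. Barriers on normalized errors come from funnel control \cite{IRS}, and their recursive use from \cite{BR}. Placing a cost in the phase of a periodic function is the idea of sliding-mode and bounded extremum seeking \cite{Drakunov,SK14}. The proportional-integral form of the phase resembles \cite{Ortega}. Adaptive dither frequencies appear in \cite{Suttner}, and exponentially decaying dithers in \cite{Yilmaz}. The new steps are Lemma \ref{lem:probe}, which tolerates unsynchronized phases and growing disagreement among the players, and the estimates that close the loop through the network and the integrators $\hat v_{ik}$.
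\end{Remark}

\subsection{Convergence analysis}

Three lemmas precede the main theorem. In all of them $0<T\le\infty$. The first shows that the estimation error grows only as the fifth root of the speed of the estimated signal. Its proof uses a geometrically weighted sum of sorted states, as in \cite{HT}.

\begin{Lemma}\label{lem:est}
Let Assumption \ref{A3} hold and let \eqref{est} be satisfied on $[0,T)$. Suppose that $s$ is locally absolutely continuous and $|\dot s|\le\rho D$, where $D(t)\ge1$ is nondecreasing. Then, for all $i$,
\[
|w_i-s|\le K\rho D^{1/5},\qquad |\dot w_i|\le K\rho D\qquad\text{on }[0,T).
\]
\end{Lemma}
\begin{Proof}
Let $e_i=(w_i-s)/\rho$ and $p_i=\max\{e_i,0\}$, so that $p_j=0$. Put $\lambda=\underline a/(2\overline aN^6)$ and
\[
W=\max_{\pi}\sum_{i=1}^N\lambda^ip_{\pi(i)},
\]
where $\pi$ ranges over permutations. The maximum is attained when the $p_{\pi(i)}$ are in decreasing order, and $\lambda\max_ip_i\le W\le\max_ip_i$.

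Fix a time $t>0$ at which $W$ and all $p_i$ are differentiable and the hypotheses hold. Relabel the players so that $p_1\ge\dots\ge p_n>0=p_{n+1}=\dots=p_N$ at this time, where $0\le n<N$. The nonnegative function $W-\sum_i\lambda^ip_i$ vanishes at $t$, so $\dot W=\sum_i\lambda^i\dot p_i$ there. For the same reason $\dot p_i=0$ for $i>n$. Since $\varphi$ is increasing, $e_h\le p_h$ and $\sum_i\lambda^i\le1$, we get
\begin{equation}\label{Wdot}
\dot W\le\gamma W+D+\sum_{i\le n}\sum_{h=1}^N\lambda^ia_{ih}\,\varphi(p_h-p_i).
\end{equation}
Let $g_\ell=p_\ell-p_{\ell+1}$ and $\Sigma=\sum_{\ell\le n}\lambda^\ell\varphi(g_\ell)$.

If $h<i$, convexity gives $\varphi(p_h-p_i)\le N^4\sum_{\ell<i}\varphi(g_\ell)$. There are at most $N^2$ such terms in \eqref{Wdot}, so they contribute at most $\overline aN^6\lambda\Sigma=\underline a\Sigma/2$.

If $h>i$, superadditivity gives $\varphi(p_h-p_i)\le-\sum_{i\le\ell<h}\varphi(g_\ell)$. For each $\ell\le n$, strong connectivity provides $i\le\ell<h$ with $a_{ih}\ge\underline a$, and then $\lambda^i\ge\lambda^\ell$. These terms therefore contribute at most $-\underline a\Sigma$.

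As $W\le N\max_\ell g_\ell$, it follows that
\[
\dot W\le-cW^5+\gamma W+D,\qquad c=\underline a\lambda^N/(2N^5).
\]
For a suitable $K$, the right side is negative on $[0,t]$ whenever $W\ge KD(t)^{1/5}$. Hence $W(t)\le\max\{W(0),KD(t)^{1/5}\}$. The same argument applies to the $-e_i$, because $\varphi$ is odd. This proves the first bound, and substitution in \eqref{est} proves the second.
\end{Proof}

The optimization module does not involve the plant, apart from $\y(0)=\x(0)$. It attains the prescribed rate by itself.

\begin{Lemma}\label{lem:opt}
Under Assumptions \ref{A1}--\ref{A3}, the optimization module has a unique solution on $[0,\infty)$. The signals $\kappa_{i0}$, $\dot\kappa_{i0}$ and $w_{ij0}$ are bounded, and
\[
\|\y-\x^*\|+\|\dot\y\|+\|\z_i-\y\|\le K\psi,\qquad i\in\mathcal N.
\]
\end{Lemma}
\begin{Proof}
Let $[0,T)$ be the interval of the unique maximal solution. Define
\[
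e=\frac{\y-\x^*}{\psi},\quad G=\frac{\col(\nabla_if_i(\z_i))_{i\in\mathcal N}}{\psi},\quad \mu=\|G\|,\quad M(t)=\max_{[0,t]}\max\{\mu,\kappa_{10},\dots,\kappa_{N0}\}\ge1.
\]
Then $\|\dot\y\|\le\psi M^2$, and Lemma \ref{lem:est} gives
\begin{equation}\label{zbound}
\|\z_i-\y\|\le K\psi M^{2/5},\qquad\|\dot\z_i\|\le K\psi M^2 .
\end{equation}
By Assumption \ref{A1}, $\|\dot G\|\le KM^2$, and so $|\dot s_{i0}|\le KM^3$. Since $\mu^2=\sum_js_{j0}$, a second use of Lemma \ref{lem:est} gives $|\kappa_{i0}^2-\mu^2|\le KM^{3/5}$. Together with \eqref{zbound}, this yields
\begin{equation}\label{kG}
|\kappa_{i0}-\mu|\le KM^{3/10},\qquad\|G-\mathcal P(\y)/\psi\|\le KM^{2/5}.
\end{equation}
Because $\mathcal P(\x^*)=0$, Assumptions \ref{A1}--\ref{A2} now imply
\[
m\|e\|-KM^{2/5}\le\mu\le K\|e\|+KM^{2/5}.
\]
Let $E(t)=1+\max_{[0,t]}\|e\|$. The upper bound and \eqref{kG} give $M\le KE+KM^{2/5}$, and hence $M\le KE$. Using \eqref{kG} and Assumption \ref{A2} in $\dot e_i=\gamma e_i-\kappa_{i0}G_i$, we obtain
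\[
e^T\dot e\le\gamma\|e\|^2-\mu\|e\|\big(m\|e\|-KE^{2/5}\big),\qquad \mu\ge m\|e\|-KE^{2/5}.
\]

Suppose that $e$ is unbounded. For large $A$, take the first time at which $\|e\|=2A$ and the last earlier time at which $\|e\|=A$. Between them $m\|e\|-KE^{2/5}\ge mA/2$, so $e^T\dot e\le\|e\|(2\gamma A-m^2A^2/4)<0$. This is a contradiction.

Thus $e$ and $M$ are bounded. The stated bounds follow from \eqref{zbound}, Lemma \ref{lem:est} and \eqref{kappa}. All states of the module are then bounded, so $T=\infty$.
\end{Proof}

The next lemma deals with the unknown directions. The idea is that near the barrier a common phase becomes trapped at a value for which the probing signal pushes inward. The phase can slip when the directions rotate, but too rarely for the barrier to be reached.

\begin{Lemma}\label{lem:probe}
Let $\xi=\col(\xi_1,\dots,\xi_N)$, $N\ge1$, be locally absolutely continuous on $[0,T)$ with $\|\xi_i\|<1$. Put
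\[
V(\xi)=\sum_{i=1}^N(1-\|\xi_i\|^2)^{-4},\qquad\mu=\sqrt{V(\xi)},\qquad\bar\mu(t)=\max_{[0,t]}\mu .
\]
Suppose that
\[
\dot\xi=d+B\nu,\qquad\nu_\ell=\kappa_\ell\cos(\omega_\ell(\kappa_\ell+\vartheta_\ell)),\qquad\dot\vartheta_\ell=\kappa_\ell^2,\qquad\ell=1,\dots,p,
\]
where the $\omega_\ell$ are distinct positive integers and the $\kappa_\ell(t)>0$ are continuous. Assume further that:
\begin{enumerate}
\item[(i)] $B(t)$ is locally absolutely continuous, stays in a compact set of matrices of full row rank, and satisfies $\|\dot B\|\le K\bar\mu$;
\item[(ii)] $|\kappa_\ell^2-\mu^2|\le K\bar\mu^{7/10}$ for each $\ell$;
\item[(iii)] for each $\eta>0$ there is $K_\eta$ such that $\|d\|\le K_\eta+\eta\bar\mu$.
\end{enumerate}
Then $\mu$ is bounded on $[0,T)$.
\end{Lemma}
\begin{Proof}
Suppose not. For $A>\mu(0)$, let $t_2$ be the first time at which $\mu=2A$, and let $t_1$ be the last earlier time at which $\mu=A$. On $J=[t_1,t_2]$ we have $A\le\mu\le\bar\mu\le2A$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $A\to\infty$ and are uniform over all times in $J$.

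\emph{Step 1: Orders of magnitude.} By (i)--(iii),
\begin{equation}\label{orders}
\kappa_\ell-\mu=O(A^{-3/10}),\qquad d=o(A),\qquad\dot\xi=O(A),\qquad\dot B=O(A).
\end{equation}
Let $\delta=\min_i(1-\|\xi_i\|^2)$. Since $\delta^{-4}\le\mu^2\le N\delta^{-4}$, the number $\delta$ lies between two positive multiples of $A^{-1/2}$. The blocks of $\nabla V$ are $8(1-\|\xi_i\|^2)^{-5}\xi_i$, and for large $A$ the block that attains $\delta$ has $\|\xi_i\|\ge1/2$. So $\|\nabla V\|$ lies between two positive multiples of $A^{5/2}$. Also $\nabla^2V=O(\delta^{-6})=O(A^3)$.

Put $g=B^T\nabla V(\xi)$. By (i) and \eqref{orders}, there is $c>0$, independent of $A$, such that
\begin{equation}\label{g}
\|g\|\ge cA^{5/2},\qquad g=O(A^{5/2}),\qquad\dot g=O(A^4).
\end{equation}

\emph{Step 2: The common phase is trapped on short intervals.} Define
\[
\Theta(t)=\mu(t)+\int_{t_1}^t\mu(\tau)^2\,d\tau .
\]
We claim that, for large $A$,
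\begin{equation}\label{trap}
\Theta(\sigma')-\Theta(\sigma)\le2\pi\quad\text{whenever }[\sigma,\sigma']\subset J\text{ and }\sigma'-\sigma\le A^{-7/4}.
\end{equation}
Let $\chi_\ell=\kappa_\ell+\vartheta_\ell-\Theta$. For $t\in[\sigma,\sigma']$, (ii), \eqref{orders} and \eqref{g} give
\[
\chi_\ell(t)-\chi_\ell(\sigma)=\big[\kappa_\ell-\mu\big]_\sigma^t+\int_\sigma^t(\kappa_\ell^2-\mu^2)\,d\tau=o(1),\qquad g(t)-g(\sigma)=O(A^{9/4}).
\]
Apply Lemma \ref{lem:trig} to $Q(\theta)=\sum_\ell g_\ell(\sigma)\cos(\omega_\ell(\theta+\chi_\ell(\sigma)))$. By periodicity, there is $\theta^\circ\in(\Theta(\sigma),\Theta(\sigma)+2\pi]$ with $Q(\theta^\circ)\le-cA^{5/2}/(2\sqrt p)$.

Consider the times $t\in[\sigma,\sigma']$ at which $|\Theta(t)-\theta^\circ|\le1/A$. At these times
\[
\nu_\ell=\mu\cos(\omega_\ell(\theta^\circ+\chi_\ell(\sigma)))+o(A).
\]
Therefore $2\mu\dot\mu=\nabla V^Td+g^T\nu=\mu Q(\theta^\circ)+o(A^{7/2})$, and for large $A$,
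\[
\dot\Theta=\dot\mu+\mu^2\le-\frac{c}{4\sqrt p}A^{5/2}+o(A^{5/2})+4A^2<0 .
\]
If $\Theta$ reached $\theta^\circ$ for the first time at some $t'\in(\sigma,\sigma']$, it would thus be strictly decreasing just before $t'$. This is impossible, since $\Theta<\theta^\circ$ on $[\sigma,t')$. So $\Theta<\theta^\circ$ on $[\sigma,\sigma']$, which proves \eqref{trap}.

\emph{Step 3: Counting.} Divide $J$ into at most $1+A^{7/4}(t_2-t_1)$ intervals of length at most $A^{-7/4}$. The definition of $\Theta$ and \eqref{trap} give
\[
A+A^2(t_2-t_1)\le\Theta(t_2)-\Theta(t_1)\le2\pi+2\pi A^{7/4}(t_2-t_1).
\]
This is false for $A>(2\pi)^4$, which completes the proof.
\end{Proof}

We can now prove the main result.

\begin{Theorem}\label{thm}
Let Assumptions \ref{A1}--\ref{A4} hold and let $\gamma,\varepsilon>0$ be arbitrary. For every initial state of \eqref{plant}, the closed loop formed with \eqref{est}--\eqref{init} has a unique solution on $[0,\infty)$, and the following statements hold.
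\begin{enumerate}
\item[(a)] For all $t\ge0$ and $i\in\mathcal N$,
\[
\|x_i(t)-y_i(t)\|<\varepsilon e^{-\gamma t},\qquad\|\x(t)-\x^*\|\le C_0e^{-\gamma t}.
\]
The reference $\y$ and the constant $C_0$ do not depend on $r$, on the functions $F_k,B_k$, or on $\x_2(0),\dots,\x_r(0)$.
\item[(b)] There are vectors $\x_k^\infty$ and a constant $C$ such that
\[
\|\x_k(t)-\x_k^\infty\|+\|\dot\x_k(t)\|\le Ce^{-\gamma t},\qquad k=1,\dots,r+1.
\]
In particular, the input $\mathbf u=\x_{r+1}$ is bounded and converges at rate $\gamma$.
\item[(c)] The signals $y_i$, $(\z_i-\y)/\psi$, $w_{ijk}$, $\hat v_{ik}$, $\kappa_{ik}$, $\dot\kappa_{ik}$ and $\dot\vartheta_{ik}$ are bounded.
\end{enumerate}
\end{Theorem}
\begin{Proof}
The closed loop is defined on the relatively open set of times and states at which all $\|\xi_{ik}\|<1$. By \eqref{init}, this set contains the initial point. The right-hand side is measurable in time, locally bounded, and locally Lipschitz in the state. Hence there is a unique maximal solution, on an interval $[0,T)$, and all signals in \eqref{kappa}--\eqref{reg} are locally absolutely continuous there.

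Let $\alpha_k,\xi_k,\nu_k,\hat v_k$ be the vectors stacked over the players, and put $\xi_{r+1}=0$. Then $\x_k=\alpha_k+\psi\xi_k$ and $\|\xi_k\|\le\sqrt N$ for $k\le r+1$. We prove by induction on $k$ that, on $[0,T)$,
\begin{equation}\label{Hk}
\|\dot\alpha_j\|\le K\psi\quad(j\le k),\qquad\|\dot\xi_j\|\le K\quad(j<k).
\end{equation}
For $k=1$ this is Lemma \ref{lem:opt}. Assume \eqref{Hk} for some $k\le r$, and drop the index $k$ from $F,B,X,\xi,\nu,\hat v$. In this proof, $O(\cdot)$ denotes a bound with a constant that is uniform on $[0,T)$.

\emph{Step 1: The integrator compensates for the drift.} Let $R=\col(\alpha_1,\dots,\alpha_k)$. Since $\psi$ is integrable, $R$ is bounded. Moreover $\|X-R\|\le K\psi$. So $X$ and $R$ stay in a compact ball, on which $F$ and $B$ are bounded and Lipschitz. Define
\[
\mu=\Big(\sum_js_{jk}\Big)^{1/2},\qquad M(t)=\max_{[0,t]}\max\{\mu,\kappa_{1k},\dots,\kappa_{Nk}\},\qquad I(t)=1+\int_0^t\psi M\,d\tau .
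\]
Then $\|\nu\|\le KM$, $\|\hat v\|\le KI$ and $I\le KM$.

Consider the residual drift $q=F(R)+B(R)\hat v$. Substituting $\x_{k+1}=\hat v+\psi\nu+\psi\xi_{k+1}$ in \eqref{plant} and using \eqref{Hk}, we find
\begin{equation}\label{two}
\frac{d}{dt}(\psi\xi)=q+\psi B(X)\nu+O(\psi I),\qquad\dot q=2\gamma\psi B(R)\nu+O(\psi I).
\end{equation}
The probing terms nearly cancel in $\zeta=q/\psi-2\gamma\xi$. Indeed, $B(R)-B(X)=O(\psi)$, so
\[
\frac{d}{dt}(\psi\zeta)=-2\gamma q+O(\psi I+\psi^2M)=-2\gamma\psi\zeta+O(\psi I+\psi^2M).
\]
Equivalently, $\dot\zeta=-\gamma\zeta+O(I+\psi M)$. Since $I$ is nondecreasing and $\dot I=\psi M$, variation of constants gives $\|\zeta\|\le KI$. Hence $q=O(\psi I)$, and the first equation in \eqref{two} becomes
\begin{equation}\label{xi}
\dot\xi=d+B(X)\nu,\qquad\|d\|\le KI .
\end{equation}

\emph{Step 2: The players agree closely enough on the gain.} By \eqref{xi}, $\|\dot\xi\|\le KM$. Since $s_{jk}\le M^2$,
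\[
|\dot s_{jk}|\le8s_{jk}^{5/4}\|\dot\xi_{jk}\|\le KM^{7/2}.
\]
Lemma \ref{lem:est} and \eqref{kappa} then give
\begin{equation}\label{agree}
|w_{ijk}-s_{jk}|+|\kappa_{ik}^2-\mu^2|\le KM^{7/10},\qquad|\dot w_{ijk}|\le KM^{7/2}.
\end{equation}
With $\bar\mu(t)=\max_{[0,t]}\mu$, it follows that $M^2\le\bar\mu^2+KM^{7/10}$. As $1\le\bar\mu\le M$, division by $M$ gives
\begin{equation}\label{Mmu}
M\le K\bar\mu .
\end{equation}

\emph{Step 3: The gain is bounded.} We apply Lemma \ref{lem:probe} to \eqref{xi}, where each entry of $\nu$ carries the gain and the phase of its owner.

By Assumption \ref{A4}, $B(X)$ stays in a compact set of matrices of full row rank. From
\begin{equation}\label{xdot}
\dot\x_j=\dot\alpha_j+\psi(\dot\xi_j-\gamma\xi_j),
\end{equation}
together with \eqref{Hk} and Step 2, we get $\|\dot X\|\le KM\le K\bar\mu$. This proves (i). Condition (ii) follows from \eqref{agree} and \eqref{Mmu}. For any $t_0<T$ and all $t\in[0,T)$, \eqref{Mmu} gives
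\[
I(t)\le I(t_0)+K\bar\mu(t)\int_{t_0}^T\psi\,d\tau,
\]
with $K$ independent of $t_0$. The integral tends to zero as $t_0\to T$, whether $T$ is finite or not. This proves (iii). Hence $\mu$ is bounded, and so are $M$, $I$ and $\hat v$.

By Step 2, $\dot\xi$, $w_{ijk}$ and $\dot w_{ijk}$ are now bounded. By \eqref{kappa} and \eqref{reg}, so are $\dot\kappa_{ik}$, $\dot\vartheta_{ik}$ and $\dot\nu$. Consequently
\[
\dot\alpha_{k+1}=\psi(\gamma\nu+\dot\nu)=O(\psi),
\]
which establishes \eqref{Hk} for $k+1$.

\emph{Step 4: Conclusion.} The induction shows that every $s_{ik}$ is bounded, so every $\|\xi_{ik}\|$ stays away from $1$. All states other than the phases are bounded, and the phases have bounded derivatives. If $T$ were finite, the solution would remain in a compact subset of its domain, contradicting maximality. Thus $T=\infty$, and (c) follows from Step 3 and Lemma \ref{lem:opt}.

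The first bound in (a) is $\|\xi_{i1}\|<1$. The second holds with
\[
C_0=\varepsilon\sqrt N+\sup_{t\ge0}e^{\gamma t}\|\y(t)-\x^*\|,
\]
which is finite by Lemma \ref{lem:opt} and is determined by the optimization module alone. Finally, \eqref{Hk} for $k=r+1$ and \eqref{xdot} give $\|\dot\x_j\|\le K\psi$ for $j\le r+1$. Integration over $[t,\infty)$ yields (b).
\end{Proof}

By Remark \ref{rem:source}, the theorem contains the setting of \cite{Source}.

\begin{Corollary}
Let Assumptions \ref{A1}--\ref{A2} hold and let the graph be fixed and strongly connected. For each first- or second-order model of \cite{Source}, the strategy \eqref{est}--\eqref{init} achieves (a)--(c) for every $\gamma>0$, without using the regressors.
\end{Corollary}

\begin{Remark}
The constant $C$ in (b) depends on the dynamics and may be large, so no given actuator limit is guaranteed. The controller also divides errors by $\psi$, which tends to zero. The theorem therefore relies on exact measurements, delay-free messages and a common clock. It makes no claim about noise or persistent disturbances.
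\end{Remark}

\section{Discussions on the Rank and Connectivity Conditions}\label{sec:dis}

For square input matrices, the rank condition cannot be relaxed at even one point. This remains so for a centralized controller that knows the model.

\begin{Proposition}
Let $B_1,\dots,B_r$ be square and locally Lipschitz, and suppose that one of them is singular at some point. Then there are constant drifts and a game satisfying Assumptions \ref{A1}--\ref{A2} such that no trajectory of \eqref{plant} has $\x\to\x^*$ with $\x_2,\dots,\x_{r+1}$ convergent.
\end{Proposition}
\begin{Proof}
Let $k$ be the smallest index for which $B_k$ is singular somewhere. Choose $X_k^\circ=\col(\x_1^\circ,\dots,\x_k^\circ)$ and $c\ne0$ with $c^TB_k(X_k^\circ)=0$. Take $f_i=\|x_i-x_{i1}^\circ\|^2$, so that $\x^*=\x_1^\circ$. Take $F_j=-B_j(X_j^\circ)\x_{j+1}^\circ$ for $j<k$, $F_k=c$, and $F_j=0$ for $j>k$.

On a trajectory as in the statement, each $\dot\x_j$ has a limit, which must be zero. Since $B_j$ is invertible for $j<k$, we obtain successively $\x_j\to\x_j^\circ$ for $j=1,\dots,k$. Then $c^T\dot\x_k\to\|c\|^2\ne0$, a contradiction.
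\end{Proof}

For physically independent players, connectivity over time windows can be enough \cite{Huang24}. In the present class it is not, because an arbitrarily short initial disconnection can cause finite escape.

\begin{Proposition}
Suppose that a nonempty proper subset $S\subset\mathcal N$ receives no message from outside during $[0,\tau]$, $\tau>0$. Then there is a first-order system satisfying Assumption \ref{A4} with the following property. For every deterministic causal strategy based on the players' own states and received messages, some initial state admits no solution on $[0,\tau]$.
\end{Proposition}
\begin{Proof}
Let the actions be scalar, let one player in $S$ own the whole input $\mathbf u\in\R^N$, and let $\dot x_i=x_i^2+(\mathbf u)_i$ for $i\in\mathcal N$. Fix the initial data of the players in $S$ and choose $j\notin S$. On $[0,\tau]$ the input does not depend on $x_j(0)$. We may assume that it exists and is integrable there, since otherwise there is nothing to prove.

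Let $U(t)=\int_0^t(\mathbf u)_j$ and $b=\max_{[0,\tau]}|U|$. Then $\zeta=x_j-U$ satisfies $\dot\zeta=(\zeta+U)^2\ge\zeta^2/4$ whenever $\zeta\ge2b$. If $x_j(0)>\max\{2b,4/\tau\}$, then $\zeta$ escapes to infinity before time $\tau$.
\end{Proof}

\section{An Analytical Example}\label{sec:ex}

Consider two players who communicate in both directions, with costs
\[
f_1=x_1^2+x_1x_2-3x_1,\qquad f_2=x_2^2-x_1x_2-x_2 .
\]
Assumptions \ref{A1}--\ref{A2} hold with $m=2$, and $\x^*=(1,1)^T$. Let
\[
\dot\x=F(\x)+B(\x)\mathbf u,\qquad B(\x)=\begin{bmatrix}\cos\beta(\x)&\sin\beta(\x)\\ \sin\beta(\x)&-\cos\beta(\x)\end{bmatrix},
\]
where $F$ and $\beta$ are unknown and locally Lipschitz. Since $B$ is orthogonal, Theorem \ref{thm} applies. One strategy gives $\|\x(t)-\x^*\|\le C_0e^{-\gamma t}$, with the same $C_0$ for all $F$ and $\beta$.

The eigenvalues of $B$ are $\pm1$, so $SB+B^TS$ is not sign-definite for any positive definite $S$. The condition of \cite{Zhou} therefore fails. If $\beta(\x)=x_1$, then the range of $B$ contains a matrix and its negative. No constant matrix $\Gamma$ then makes $B(\x)\Gamma$ Hurwitz for all $\x$.

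Now take $F=0$ and $\beta\equiv\pi/2$, so that $\dot x_1=u_2$ and $\dot x_2=u_1$. In the absence of uncertain parameters, the regulator of \cite{Source} is
\[
u_i=k_i^2\sin(k_i)(x_i-y_i),\qquad\dot k_i=(x_i-y_i)^2 .
\]
Fix any continuous reference $\y(\cdot)$. The closed-loop vector field in $(x_1,x_2,k_1,k_2)$ has zero divergence, so its flow preserves volume. Hence the initial points whose solutions satisfy
\[
\|\x(t)-\x^*\|\le\eta,\qquad\|(k_1(t),k_2(t))\|\le L\qquad\text{for all }t\ge t_0
\]
form a set of measure at most $\pi^2\eta^2L^2$. These sets increase with $t_0$. Let $t_0\to\infty$, then let $\eta\to0$, and take the union over integers $L$. It follows that this regulator achieves $\x\to\x^*$ with bounded $k_1,k_2$ only from a set of initial points of measure zero. Coupled directions thus require a different regulator.

\section{Conclusion}\label{sec:con}

We have given a fully distributed Nash equilibrium seeking strategy for strongly monotone games with Lipschitz gradients, played through an unknown, coupled, time-invariant strict-feedback system. If the input matrices have full row rank and the switching digraph satisfies Assumption \ref{A3}, the actions, states and inputs converge at any prescribed exponential rate, with bounded adaptive gains. The analysis replaces the Nussbaum integral inequality by a count of phase slips, which tolerates the disagreement caused by the network. Measurement noise, communication delays and input constraints remain open.

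\end{document}
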